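# A SHARP CONDITION ON THE RESOLVENT PARAMETERS FOR SECTORIAL MONOTONE OPERATORS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study methods that approach a zero of a maximal monotone operator $A$ by evaluating the resolvents $J^A_{r_1},J^A_{r_2},\dots$ exactly, once each and in this order. The parameters $r_k>0$ are known in advance but are otherwise arbitrary. Let $A$ be sectorial with angle $\theta\in[0,\pi/2]$, and put $\alpha=\pi/(2\pi-2\theta)$. We prove that, in terms of the worst-case residual, $N$ evaluations are worth one resolvent with parameter $(r_1^\alpha+\dots+r_N^\alpha)^{1/\alpha}$, up to a factor depending only on $\theta$. We also prove that a method converging strongly for all such operators exists if and only if $\sum r_k^\alpha=\infty$. The negative statements concern separable infinite-dimensional spaces and hold for randomized methods too. For $n$-cyclically monotone operators the critical exponent is $n/(2n-2)$.

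## 1. Introduction

Let $H$ be a real Hilbert space and let $A$ be a maximal monotone operator in $H$, with graph $\mathcal G(A)$ and resolvents $J_r^A=(I+rA)^{-1}$. Suppose that $\Gamma:=A^{-1}0$ is nonempty. Given an $\eta$-strongly monotone and $L$-Lipschitz map $F:H\to H$, we look for the unique point

$$p_*\in\Gamma\quad\text{with}\quad\langle Fp_*,p_*-p\rangle\le0\quad\text{for all }p\in\Gamma. \tag{1.1}$$

The proximal point method $x^{k+1}=J^A_{r_k}x^k$ converges weakly to a zero under each of the following conditions:

(C1) $\inf_k r_k>0$ [19];

(C2) $\sum r_k^2=\infty$ [5];

(C3) $\sum r_k=\infty$, when $A$ is a subdifferential [5].

Strongly convergent modifications, with parameters bounded away from zero, were given in [10, 20, 24]. Buong et al. [7] admitted summable parameters, at the price of applying the whole product $J^A_{r_1}\cdots J^A_{r_k}$ in iteration $k$. Thuy et al. [21] asked whether this product can be simplified and whether every positive sequence can be allowed. They solved (1.1), for arbitrary $r_k$, by

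$$z^{k+1}=J^A_{r_k}J^A_c(I-t_k\mu F)z^k+e^k,\qquad c>0\ \text{fixed}. \tag{1.2}$$

Both schemes return in every iteration to a resolvent with a fixed parameter, and the convergence proof for (1.2) rests on $J_c^A$. This leaves two questions about the sequence $\{r_k\}$ itself.

(1) *How much is gained from one evaluation of each of $J^A_{r_1},\dots,J^A_{r_N}$?*

(2) *For which sequences can some method solve (1.1) with these evaluations alone?*

We answer both questions for the classes $\mathcal S_\theta$, $0\le\theta\le\pi/2$, of sectorial operators (Definition 2.2). They increase from the subdifferentials ($\theta=0$) to all maximal monotone operators ($\theta=\pi/2$). The class $\mathcal S_{\pi/n}$ contains the $n$-cyclically monotone ones. Put

$$\beta=2-\frac{2\theta}{\pi},\qquad \alpha=\frac1\beta,\qquad \|r\|_\alpha=(r_1^\alpha+\dots+r_N^\alpha)^{1/\alpha}.$$

One resolvent with parameter $c$ yields $(y,g)\in\mathcal G(A)$ with $\|g\|\le\operatorname{dist}(x^0,\Gamma)/c$. We show that the $N$ evaluations yield

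$$\|g\|\le K(\theta)\,\frac{\operatorname{dist}(x^0,\Gamma)}{\|r\|_\alpha} \tag{1.3}$$

for every $A\in\mathcal S_\theta$. Consequently, (1.1) can be solved under the condition

(C$_\theta$) $\ \sum_{k=1}^\infty r_k^\alpha=\infty$.

In a separable infinite-dimensional space, no method improves (1.3) by more than a constant factor. If (C$_\theta$) fails, no method converges for all $A\in\mathcal S_\theta$, even weakly and even with randomization. The methods may use $\theta$ and the whole sequence $\{r_k\}$, but we assume nothing about the size, regularity or ordering of its terms.

The closest earlier results concern the two extreme classes. For convex functions, Güler [8] obtained the rate $(\sum\sqrt{r_k})^{-2}$ for function values, and Jang et al. [9] proved an exact finite-horizon lower bound with prescribed parameters. For general monotone operators and a constant parameter, the residual rate $1/N$ is attained [12] and is optimal [17]. Between the extremes, Azizian et al. [3] derived local acceleration from the spectrum of the Jacobian, and Lee et al. [13] obtained acceleration from a decomposition of the operator.

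Our main tool is an inequality for finite subsets of $\mathcal G(A)$, in the spirit of the quadratic constraints of [14]. It comes from a boundary value problem of Hall plate type [22], posed above a staircase with one step for each parameter. A planar duality argument bounds the contribution of each step independently of all the others, and this permits arbitrary sequences. We turn the inequality into an iteration by shrinking a ball, as in [6], and obtain (1.3) by recursive regularization, an idea used in [1]. The lower bounds combine the Livšic triangular model [15] with a resisting oracle [16], flattened in the manner of [23].

Sec. 2 introduces the classes and proves the inequality. Sec. 3 contains the methods and the lower bounds, and Sec. 4 illustrates them.

## 2. Preliminaries

A *method* for $\{r_k\}$ chooses at step $k$ a point $x^k$, receives $J^A_{r_k}x^k$ and produces an output $z^k$. These points are arbitrary functions of the answers already received, and the method has no other access to $A$. It may ignore answers that it does not need. In a *randomized* method, the points are measurable functions of the answers and of a random seed.

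**Lemma 2.1.** ([4, Chapter 23], [18]) *Let $A$ be maximal monotone and $x\in H$.*

(i) *$J^A_r$ is nonexpansive, $\|x-J_r^Ax\|\le\|x-p\|$ for $p\in\Gamma$, and $J_r^Ax\to P_\Gamma x$ as $r\to\infty$.*

(ii) *The map $A_\lambda=(I-J^A_\lambda)/\lambda$ is Lipschitz, $(x-\lambda A_\lambda x,A_\lambda x)\in\mathcal G(A)$, and $A_\lambda(y+\lambda g)=g$ for $(y,g)\in\mathcal G(A)$.*

(iii) *For $\nu>0$, the operator $B=A+\nu(I-x)$ has the unique zero $q=J^A_{1/\nu}x$, and $\|y-q\|\le\|w\|/\nu$ for $(y,w)\in\mathcal G(B)$. If $\nu r<1$ and $r'=r/(1-\nu r)$, then*
$$J^B_{r'}z=J^A_r\big((1-\nu r)z+\nu rx\big).$$

For $H$-valued maps $X,Y$ on an open subset of the plane, put

$$\mathcal Q(Y,X)=\sin\theta\,\big(\langle\partial_1Y,\partial_1X\rangle+\langle\partial_2Y,\partial_2X\rangle\big)+\cos\theta\,\big(\langle\partial_1Y,\partial_2X\rangle-\langle\partial_2Y,\partial_1X\rangle\big).$$

**Definition 2.2.** For $0<\theta\le\pi/2$, the class $\mathcal S_\theta$ consists of the maximal monotone operators $A$ such that $\mathcal Q(Y,X)\ge0$ almost everywhere for every locally Lipschitz map $(X,Y)$ with values in $\mathcal G(A)$. The class $\mathcal S_0$ consists of the subdifferentials of proper lower semicontinuous convex functions.

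Let $\Sigma_\theta=\{\rho e^{i\varphi}:\rho\ge0,\ |\varphi|\le\theta\}$. Numerical ranges are taken in the complexification of $H$. An operator is *$n$-cyclically monotone* if $\sum_{j=1}^n\langle g^j,y^j-y^{j+1}\rangle\ge0$ for all $(y^j,g^j)$ in its graph, where $y^{n+1}=y^1$.

**Lemma 2.3.**

(i) *$\mathcal S_\theta$ increases with $\theta$. Every $n$-cyclically monotone, maximal monotone operator lies in $\mathcal S_{\pi/n}$, $n\ge2$.*

(ii) *A $C^1$ map $H\to H$ whose derivatives have numerical range in $\Sigma_\theta$ lies in $\mathcal S_\theta$.*

(iii) *$\mathcal S_\theta$ is stable under inversion, positive scaling, translation, and addition of an everywhere defined Lipschitz member.*

(iv) ([2]) *A bounded linear operator with numerical range in $\Sigma_{\pi/n}$ is $n$-cyclically monotone.*

*Proof.* Monotonicity makes the first bracket in $\mathcal Q$ nonnegative. Reflecting the plane changes the sign of the second bracket, and so does exchanging $X$ and $Y$. This gives the case $n=2$, the inclusions between the classes with $\theta>0$, and stability under inversion. The rest of (iii) follows from bilinearity, and is classical for $\theta=0$.

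Let $n\ge3$ and $\theta=\pi/n$. At a point of differentiability of $(X,Y)$, apply cyclic monotonicity to the vertices of a clockwise regular $n$-gon of radius $\epsilon$. The sum equals $n\epsilon^2\sin\theta\,\mathcal Q(Y,X)+o(\epsilon^2)$. This proves (i), since subdifferentials are $n$-cyclically monotone for every $n$.

For (ii), apply the hypothesis to $\partial_1X+i\partial_2X$; when $\theta=0$ the map is the gradient of a convex function. For (iv), expand the cycle in its discrete Fourier series and use $|\arg(1-e^{2\pi im/n})|\le\pi/2-\pi/n$ for $0<m<n$. $\square$

**Lemma 2.4.** ([11]) *Let $V$ be a bounded monotone linear operator and $0<\gamma<1$. The power*
$$V^\gamma=\frac{\sin\pi\gamma}{\pi}\int_0^\infty\lambda^{\gamma-1}V(\lambda I+V)^{-1}\,d\lambda$$
*has numerical range in $\Sigma_{\gamma\pi/2}$, and $V^{1-\gamma}V^\gamma=V$.*

Since $\|V(\lambda I+V)^{-1}\|\le\min\{1,\|V\|/\lambda\}$, we also have $\|V^\gamma\|\le2\|V\|^\gamma$. We put $V^0=I$ and $V^1=V$.

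The next proposition is the key step.

**Proposition 2.5.** *There is $C=C(\theta)\ge1$ with the following property. For any $h_1,\dots,h_N\in(0,1]$ there are numbers $\ell_0,\dots,\ell_N>0$ and lower triangular matrices $(P_{kj})$, $(Q_{kj})$, $0\le j\le k\le N$, with unit diagonals and with row sums $u_k,v_k\in[0,1]$, respectively, such that:*

(i) *for every $A\in\mathcal S_\theta$ and all $(y^*,g^*),(y^0,g^0),\dots,(y^N,g^N)\in\mathcal G(A)$,*
$$\sum_{k=0}^N\ell_k\Big\langle\sum_{j\le k}Q_{kj}(g^j-g^*),\ \sum_{j\le k}P_{kj}(y^j-y^*)\Big\rangle\ge0; \tag{2.1}$$

(ii) *$\ell_k\le C$ and $\sum_{j\le k}\ell_ju_jv_j\ge(1+h_1+\dots+h_k)/C$ for $0\le k\le N$;*

(iii) *$\ell_ku_k^2\le Ch_k^\beta$ for $1\le k\le N$.*

*Proof.* For $\theta=\pi/2$, take $P=Q=I$, $\ell_0=1$ and $\ell_k=h_k$.

For $\theta=0$, take $\ell_k=1$ and $Q=I$, and let $P_{k,k-1}=h_k-1$ be the only off-diagonal entries of $P$. Write $A=\partial f$ and $\phi=f-f(y^*)-\langle g^*,\cdot-y^*\rangle\ge0$. The term $k=0$ of (2.1) is at least $\phi(y^0)$, and each later term is at least $\phi(y^k)-\phi(y^{k-1})$. So (2.1) holds, and (ii), (iii) are immediate.

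From now on $0<\theta<\pi/2$.

*Step 1. The staircase.* In the complex plane we use the oblique coordinates $(s,t)$ given by $\zeta=se^{-i\theta}+te^{i\theta}$. Put $d=\pi/\sin\theta>3$, so that $t=s+d$ is the line $\operatorname{Im}\zeta=\pi$. Let $s_0=0$ and $s_k=h_1+\dots+h_k$. The *treads* are the segments

$$T_0=[-d,0]\times\{0\},\qquad T_k=[s_{k-1},s_k]\times\{s_k\}\quad(1\le k\le N).$$

Consecutive treads are joined by the *risers* $\{s_{k-1}\}\times[s_{k-1},s_k]$, and a last riser $\{s_N\}\times[s_N,s_N+d]$ leads to the line $t=s+d$. Let $\Omega$ be the polygon between this staircase and that line. It lies in the strip $0<\operatorname{Im}\zeta<\pi$.

Let $T_*$ be the part of the top side where $s\ge-1$. The risers and the remaining part of the top side are called *gaps*. In the positive orientation of $\partial\Omega$, the treads have direction $e^{-i\theta}$, the risers have direction $e^{i\theta}$, and the top side has direction $-1$.

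Let $\mathcal V$ be the space of real functions in $H^1(\Omega)$ that vanish on $T_*$ and are constant on each tread. Let $\mathcal V_k$ be the subspace of those vanishing on $T_0,\dots,T_{k-1}$. Regarding Euclidean gradients as complex numbers, define

$$\mathcal E(Y,X)=\int_\Omega\mathcal Q(Y,X)=\int_\Omega\operatorname{Im}\big(\overline{\nabla Y}\,e^{i\theta}\nabla X\big).$$

Then $\mathcal E(X,X)=\sin\theta\,\|\nabla X\|_2^2$ and $|\mathcal E(Y,X)|\le\|\nabla Y\|_2\|\nabla X\|_2$.

*Step 2. The coefficients and the proof of* (i). By the Lax–Milgram theorem there are $\psi_k,\psi_k^*\in\mathcal V_k$, equal to $1$ on $T_k$, with

$$\mathcal E(X,\psi_k)=\mathcal E(\psi_k^*,X)=0\qquad(X\in\mathcal V_{k+1}).$$

These functions are harmonic in $\Omega$. Moreover $\mathcal E(\psi_j^*,\psi_k)=0$ for $j\ne k$, and

$$\ell_k:=\mathcal E(\psi_k^*,\psi_k)=\mathcal E(\psi_k,\psi_k)=\mathcal E(\psi_k^*,\psi_k^*)>0.$$

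Let $P$ and $Q$ be the inverses of the unit lower triangular matrices $(\psi_j|_{T_k})_{k,j}$ and $(\psi^*_j|_{T_k})_{k,j}$.

Fix $\lambda>0$ and define

$$X=\sum_k\psi_k\sum_{j\le k}P_{kj}\big(y^j-y^*+\lambda(g^j-g^*)\big),\qquad Y=A_\lambda(y^*+\lambda g^*+X)-g^*.$$

By Lemma 2.1(ii), the locally Lipschitz map $(y^*+X-\lambda Y,\,g^*+Y)$ takes values in $\mathcal G(A)$. Hence

$$\mathcal Q(Y,X)=\mathcal Q(Y,X-\lambda Y)+\lambda\mathcal Q(Y,Y)\ge0.$$

The map $X$ takes values in a finite-dimensional subspace, and only the components of $Y$ in that subspace matter. They are Lipschitz functions of $X$. We have $Y=0$ on $T_*$ and $Y=g^j-g^*$ on $T_j$. Thus the components of

$$Y-\sum_k\psi_k^*\sum_{j\le k}Q_{kj}(g^j-g^*)$$

lie in $\mathcal V_{N+1}$. So $\int_\Omega\mathcal Q(Y,X)$ is the left side of (2.1), with $y^j-y^*$ replaced by $y^j-y^*+\lambda(g^j-g^*)$. Letting $\lambda\to0$ proves (i).

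The functions $e_k=\sum_{j\le k}u_j\psi_j$ and $e_k^*=\sum_{j\le k}v_j\psi_j^*$ equal $1$ on $T_0,\dots,T_k$. Testing the equation of $e_k$ with $e_k^-$ and $(e_k-1)^+$, which lie in $\mathcal V_{k+1}$, gives $0\le e_k\le1$. In the same way $e_k^*$ and $\psi_k^*$ take values in $[0,1]$. Since $u_0=1$ and $u_k=1-e_{k-1}|_{T_k}$, we get $u_k\in[0,1]$, and likewise $v_k\in[0,1]$.

*Step 3. Proof of* (ii). Up to constants depending on $\theta$, Dirichlet integrals may be computed in the coordinates $(s,t)$. We have

$$\sum_{j\le k}\ell_ju_jv_j=\mathcal E(e_k^*,e_k)=\mathcal E(e_k,e_k).$$

For $-1<s<s_k$, the function $e_k$ drops from $1$ to $0$ along a $t$-segment of length at most $d$. Hence $\iint|\partial_te_k|^2\ge(1+s_k)/d$, which gives the second assertion.

If $f\in\mathcal V_k$ equals $1$ on $T_k$, then $\ell_k=\mathcal E(f,\psi_k)$, so $\ell_k\le\|\nabla f\|_2^2/\sin\theta$. For $k=0$, take $f=(1-t)^+$. For $k\ge1$, move the origin to $(s_{k-1},s_{k-1})$, write $h=h_k$, and take

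$$f=(1-|t/h-1|)^+\,\min\{1,(1+s/h)^+\}.$$

This function is constant on each tread. Its gradient is $O(1/h)$, and its support lies in $-h\le s\le t\le2h$, away from $T_*$. Thus $\ell_k\le C$.

We also need a lower bound for $k\ge1$. Use the same origin. For $0<\rho<h$, consider the path that rises from the staircase at $s=-\rho$ to $t=h+\rho$, crosses to $s=\rho$, and descends to $T_k$. These paths are disjoint, lie in $\Omega$ and have length at most $6h$. Along each of them $\psi_k$ goes from $0$ to $1$. Therefore $\iint(|\partial_s\psi_k|^2+|\partial_t\psi_k|^2)\ge1/6$, and

$$\ell_k\ge c(\theta)>0\qquad(k\ge1). \tag{2.2}$$

*Step 4. A conjugate function.* Fix $k\ge1$ and write $G=\psi_k^*$. Let $\widetilde G$ be a harmonic function with $\nabla\widetilde G=e^{-i\theta}\nabla G$. By Stokes' theorem,

$$\mathcal E(G,X)=-\oint_{\partial\Omega}X\,d\widetilde G. \tag{2.3}$$

Taking $X$ supported near an interior point of a gap shows that $\widetilde G$ is constant on each gap.

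The holomorphic function $\overline{\nabla G}$ therefore has constant argument modulo $\pi$ along each tread, each gap and $T_*$. It extends across these open segments by reflection. At an end point $\zeta'$ of such a segment, straighten the corner by a power map. Reflection then represents the derivative as a power times a Laurent series, and square integrability gives $\nabla G=O(|\zeta-\zeta'|^{\epsilon-1})$ for some $\epsilon>0$. So $G$ and $\widetilde G$ are continuous on $\overline\Omega$ and absolutely continuous on $\partial\Omega$. This justifies the boundary integrals below.

Apply (2.3) to $X\in\mathcal V_k$ and then to $X=1-e_{k-1}$, for which $\mathcal E(G,X)=0$. We obtain

$$\int_{T_j}d\widetilde G=0\quad(j>k),\qquad\int_{T_k}d\widetilde G=-\ell_k,\qquad\int_{T_*}d\widetilde G=\ell_ku_k. \tag{2.4}$$

Normalize $\widetilde G$ to vanish on all risers after $T_k$. Then $\widetilde G(\zeta_1)=\ell_k$ at the initial point $\zeta_1$ of $T_k$. Let $\mathcal C_1$ be the arc of $\partial\Omega$ from $\zeta_1$ to the top of the last riser, and let $\mathcal C_2$ be the complementary arc. We claim that

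$$d\widetilde G\ge0\ \text{ on }\mathcal C_2,\qquad\widetilde G\ge0\ \text{ in }\overline\Omega,\qquad dG\le0\ \text{ on }\mathcal C_1. \tag{2.5}$$

On $T_*$ and on $T_0,\dots,T_{k-1}$, the nonnegative function $G$ vanishes. There $\nabla G$ is a nonnegative multiple of the inner normal, which gives the first assertion. In particular $\widetilde G\ge0$ on $\mathcal C_2$.

A negative minimum of $\widetilde G$ could thus occur only inside a tread $T_j$ with $j\ge k$. At that point both $\nabla G$ and $\nabla\widetilde G=e^{-i\theta}\nabla G$ would be normal to the tread, hence zero. This contradicts Hopf's lemma and proves the second assertion.

Finally, on the risers of $\mathcal C_1$ the nonnegative function $\widetilde G$ vanishes, so $\nabla\widetilde G$ is a nonnegative multiple of the inner normal. Then $\nabla G=e^{i\theta}\nabla\widetilde G$ has a nonpositive tangential component. On the treads $dG=0$. This proves (2.5).

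*Step 5. Proof of* (iii). Let $\zeta_0=\zeta_1-h_ke^{i\theta}\in\mathbb R$ be the foot of the riser preceding $T_k$. In the strip $0\le\operatorname{Im}\zeta\le\pi$, put

$$\Phi(\zeta)=\int_{\zeta_0}^\zeta(e^{w-\zeta_0}-1)^{-\theta/\pi}\,dw,\qquad U=\operatorname{Im}(e^{i\theta}\Phi),\qquad\Psi=\operatorname{Im}\Phi,$$

where the branch is chosen so that $-\theta\le\arg\Phi'\le0$. This bound on the argument shows that

$$U\ge0,\qquad\Psi\ge0,\qquad dU\le0\ \text{ on all treads},\qquad d\Psi\ge0\ \text{ on all gaps}. \tag{2.6}$$

For the first two inequalities, note that both functions are nonnegative on the real axis and increase with $\operatorname{Im}\zeta$.

We have $\arg\Phi'=-\theta$ on $(-\infty,\zeta_0)$ and on the top line, and $e^{i\theta}\Phi'\to1$ as $\operatorname{Re}\zeta\to-\infty$. Hence $U=\pi$ on $T_*$. Since $|e^w-1|\ge|w|/4$ for $|w|\le1$, we also have $|\Phi(\zeta_1)|\le4h_k^{\beta/2}$.

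Because $\nabla\Psi=e^{i\theta}\nabla U$, the form $\varpi=G\,d\Psi+U\,d\widetilde G$ is closed, so its integral over $\partial\Omega$ is zero. On $\mathcal C_2$ the function $G$ vanishes outside the gaps, and (2.4)–(2.6) give

$$\int_{\mathcal C_2}\varpi\ge\int_{T_*}U\,d\widetilde G=\pi\ell_ku_k.$$

On $\mathcal C_1$ we integrate by parts. Both $G$ and $\widetilde G$ vanish at its end, and $\widetilde G=0$ on its risers. By (2.5) and (2.6),

$$\int_{\mathcal C_1}\varpi=-\Psi(\zeta_1)-\ell_kU(\zeta_1)-\int_{\mathcal C_1}\big(\Psi\,dG+\widetilde G\,dU\big)\ge-\Psi(\zeta_1)-\ell_kU(\zeta_1).$$

Therefore $\pi\ell_ku_k\le4(1+\ell_k)h_k^{\beta/2}$. Together with (ii) and (2.2), this gives (iii) after enlarging $C$. $\square$

## 3. Main results

Let $C$ be the constant of Proposition 2.5 and put $\kappa=1/(4C^2)$. We begin with the basic iteration.

**Lemma 3.1.** *Let $A\in\mathcal S_\theta$, $x\in H$, $\nu>0$ and $B=A+\nu(I-x)$, and let $q$ be the zero of $B$. Suppose that $\nu r_k\le\kappa$ for $1\le k\le N$ and that a pair $(y^0,w^0)\in\mathcal G(B)$ is known. Then one evaluation of each of $J^A_{r_1},\dots,J^A_{r_N}$, in this order, produces a point $z$ with*
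$$\|z-q\|\le\frac{\|w^0\|}{\kappa\nu}\,(\nu\|r\|_\alpha)^{-\alpha/2}.$$

*Proof.* Replacing $A$ by $\nu^{-1}A(x+\cdot)$ and $r_k$ by $\nu r_k$, we may assume that $\nu=1$ and $x=0$. Then $(q,-q)\in\mathcal G(A)$. Take the coefficients of Proposition 2.5 for $h_k=(\kappa r_k)^\alpha$, and put $\gamma_k=\sum_{j\le k}\ell_ju_jv_j$.

Set $g^0=w^0-y^0$ and $z^0=(y^0-g^0)/2$. For $k=1,\dots,N$, define

$$\begin{cases}\hat y^k=u_kz^{k-1}-\sum_{j<k}P_{kj}y^j,\qquad \hat g^k=-v_kz^{k-1}-\sum_{j<k}Q_{kj}g^j,\\[3pt] y^k=J^A_{r_k}(\hat y^k+r_k\hat g^k),\qquad d^k=(\hat y^k-y^k)/r_k,\qquad g^k=\hat g^k+d^k,\\[3pt] z^k=z^{k-1}-\dfrac{\ell_k(u_k+r_kv_k)}{2\gamma_k}\,d^k.\end{cases} \tag{3.1}$$

All pairs $(y^k,g^k)$ lie in $\mathcal G(A)$. Let $I_k$ be the $k$-th term of (2.1) with $(y^*,g^*)=(q,-q)$. Then

$$I_0+\gamma_0\|q-z^0\|^2=\ell_0\|w^0\|^2/4.$$

For $k\ge1$ and $e=q-z^{k-1}$ we have $I_k=-\ell_k\langle d^k+v_ke,\ r_kd^k+u_ke\rangle$. Expanding gives

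$$I_k+\gamma_k\|q-z^k\|^2=\gamma_{k-1}\|e\|^2-\ell_k\Big(r_k-\frac{\ell_k(u_k+r_kv_k)^2}{4\gamma_k}\Big)\|d^k\|^2.$$

The last bracket is nonnegative, because Proposition 2.5 yields

$$\ell_k(u_k+r_kv_k)^2\le2C(\kappa r_k+r_k^2)\le r_k/C\le r_k\gamma_k.$$

Summing over $k$ and using $\sum I_k\ge0$, we get $\gamma_N\|q-z^N\|^2\le C\|w^0\|^2/4$. Since $\gamma_N\ge\kappa\sum r_k^\alpha/C$, the point $z=z^N$ satisfies the claim. $\square$

**Theorem 3.2.** *For each $\theta\in[0,\pi/2]$ there is a constant $K=K(\theta)$ with the following property. For any $N$ and any $r_1,\dots,r_N>0$, there is a deterministic method which, for every $A\in\mathcal S_\theta$ with $\Gamma\ne\emptyset$ and every starting point $x^0$, returns $(y,g)\in\mathcal G(A)$ with*
$$\|g\|\le K\,\frac{\operatorname{dist}(x^0,\Gamma)}{\|r\|_\alpha}.$$

*Proof.* Choose $K\ge144$ so large that $\delta:=16\kappa^{-2}(\kappa K/16)^{-\alpha/2}\le1/64$. Put $c=\|r\|_\alpha$ and $\Delta=\operatorname{dist}(x^0,\Gamma)$. We use induction on $N$ and distinguish two cases.

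*Case 1.* Some $r_k\ge c/K$. This always holds when $N=1$. Take $y=J^A_{r_k}x^0$ and $g=(x^0-y)/r_k$, and apply Lemma 2.1(i).

*Case 2.* All $r_k<c/K$. Then $r_k^\alpha\le c^\alpha/12$, so the indices split into three consecutive blocks, each with $\sum r_k^\alpha\ge c^\alpha/4$. The quantity $\|\cdot\|_\alpha$ of each block is thus at least $c/16$.

Put $\nu=\kappa K/c$ and $B=A+\nu(I-x^0)\in\mathcal S_\theta$. The zero $q$ of $B$ satisfies $\|x^0-q\|\le\Delta$. Since $\nu r_k<\kappa$, Lemma 2.1(iii) turns an evaluation of $J^A_{r_k}$ into an evaluation of a resolvent of $B$ with a larger parameter. We use the blocks in turn.

* On the first block, the induction hypothesis for $B$, started at $x^0$, gives $(y^0,w^0)\in\mathcal G(B)$ with $\|w^0\|\le16K\Delta/c$.
* On the second block, Lemma 3.1 gives $z$ with $\|z-q\|\le\delta\Delta$.
* On the third block, the induction hypothesis for $B$, started at $z$, gives $(y,w)\in\mathcal G(B)$ with $\|w\|\le16K\delta\Delta/c$.

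Now $g=w-\nu(y-x^0)\in Ay$ and $\nu\|y-q\|\le\|w\|$. Hence

$$\|g\|\le2\|w\|+\nu\Delta\le(32\delta+\kappa)K\Delta/c\le K\Delta/c.\qquad\square$$

Both negative results come from one family of operators.

**Lemma 3.3.** *Let $H$ be separable and infinite-dimensional, and let $M=\sum_{k=1}^\infty r_k^\alpha<\infty$. Fix a randomized method and $\varepsilon>0$. There are operators $A^{(0)},A^{(1)},\ldots\in\mathcal S_\theta$ with nonempty, pairwise disjoint zero sets $\Gamma^{(i)}$, and an event of probability at least $1-\varepsilon$ on which:*

(i) *the run of the method is the same for all $A^{(i)}$;*

(ii) *for every query $x^k$ and every $g\in A^{(0)}x^k$,*
$$\|g\|\ge\frac{\operatorname{dist}(0,\Gamma^{(0)})}{4(2M)^\beta}>0.$$

*If $\theta=\pi/n$, these operators are $n$-cyclically monotone.*

*Proof. Step 1. A sectorial matrix.* Put $h_k=r_k^\alpha$ and $b=(\sqrt{2h_k})_k\in\ell^2$, so that $\|b\|^2=2M$. Let $V$ be the upper triangular operator on $\ell^2$ with $V_{kk}=h_k$ and $V_{jk}=b_jb_k$ for $j<k$. Then $\|V\|\le2M$ and $V+V^*=\langle b,\cdot\rangle b$, so $V$ is monotone.

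Put $W=V^{\beta-1}$, $S=V^*W$ and $a=W^*b$. By Lemma 2.4, for complex $g$,

$$\langle Sg,g\rangle=\langle Wg,V^{2-\beta}Wg\rangle\in\Sigma_\theta.$$

The integral formula shows that $W$ is upper triangular with diagonal $h_k^{\beta-1}$. Thus

$$Sg=\langle a,g\rangle b-VWg,$$

where $VW$ is upper triangular with diagonal $h_k^\beta=r_k$. Moreover $a_1>0$ and $\|a\|\le2(2M)^{\beta-1}\|b\|$.

*Step 2. The operators.* Put $\epsilon_k=(1-2^{-k})/2$ and $\delta_k=2^{-k-3}$. Define

$$\sigma(g)=\sum_k\epsilon_kb_k|g_k|,\qquad\omega(g)=1+\langle a,g\rangle,$$

and, for $\lambda\ge0$,

$$R_\lambda g=\omega(g)b-VWg+\partial\sigma(g)+\lambda\big(\omega(g)-\tfrac12\big)^+a.$$

This operator is the sum of $S$ and the subdifferential of a continuous convex function. By Lemma 2.3, $R_\lambda^{-1}\in\mathcal S_\theta$, and it is $n$-cyclically monotone if $\theta=\pi/n$.

The zero set of $R_\lambda^{-1}$ is $R_\lambda0$. It contains $b+\lambda a/2$ and lies within distance $\|b\|/2$ of that point. These sets are therefore disjoint for the values $\lambda_i=4i\|b\|/\|a\|$, $i=0,1,\dots$

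For an orthonormal sequence $\{f_j\}$ in $H$, to be chosen below, put $\Pi x=(\langle x,f_j\rangle)_j$ and $A^{(i)}=\Pi^*R_{\lambda_i}^{-1}\Pi$. This is the direct sum of a copy of $R_{\lambda_i}^{-1}$ and the zero operator. Its resolvent with parameter $r_k$ maps $x$ to $x-r_k\Pi^*g$, where $g$ is the unique solution of

$$\xi\in r_kg+R_{\lambda_i}g,\qquad\xi=\Pi x. \tag{3.2}$$

*Step 3. Each evaluation reveals at most one new direction.* Let $g$, supported in $\{1,\dots,k\}$, solve the first $k$ rows of (3.2) with $\lambda_i$ replaced by $0$. This is a maximal strongly monotone inclusion in $\mathbb R^k$, so $g$ is a continuous function of $\xi_1,\dots,\xi_k$. We call $x-r_k\sum_{j\le k}g_jf_j$ the *truncated answer*.

Suppose that

$$|\xi_j|\le\delta_jb_j\qquad\text{for all }j\ge k. \tag{3.3}$$

In row $k$, the term $r_kg_k$ cancels against $(VWg)_k$. This leaves $|\xi_k-\omega(g)b_k|\le\epsilon_kb_k$, so $|\omega(g)|\le\epsilon_k+\delta_k<1/2$. In particular, the term containing $\lambda_i$ vanishes.

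For $j>k$ we have $(VWg)_j=0$ and

$$|\xi_j-\omega(g)b_j|\le(\delta_j+\epsilon_k+\delta_k)b_j\le\epsilon_jb_j.$$

So the remaining rows of (3.2) hold too. Under (3.3), the truncated answer is therefore the true answer for every $A^{(i)}$.

*Step 4. Choice of the $f_k$.* Run the method with truncated answers. The queries $x^1,\dots,x^k$ depend only on the seed and on $f_1,\dots,f_{k-1}$. An orthonormal sequence tends weakly to zero. Hence we can choose $f_k$, among the unused members of a fixed orthonormal sequence, so that

$$\mathbb P\Big(\max_{m\le k}|\langle x^m,f_k\rangle|>\delta_kb_k\Big)\le2^{-k}\varepsilon.$$

With probability at least $1-\varepsilon$, every query $x^k$ then satisfies (3.3). This proves (i).

On the same event, let $\xi=\Pi x^k\in R_0g$. For $j\ge k$,

$$|\omega(g)-(VWg)_j/b_j|\le\epsilon_j+\delta_j\le1/2.$$

For any $w\in\ell^2$ we have $(Vw)_j/b_j=b_jw_j/2+\sum_{m>j}b_mw_m\to0$. Hence $|\omega(g)|\le1/2$, and

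$$\|g\|\ge\frac1{2\|a\|}\ge\frac{\|b\|}{4(2M)^\beta}.$$

Since $\|b\|/2\le\operatorname{dist}(0,\Gamma^{(0)})\le\|b\|$, this proves (ii). $\square$

**Theorem 3.4.** *Let $H$ be separable and infinite-dimensional, and let $r_1,\dots,r_N>0$, $x^0\in H$ and $\varepsilon>0$. For every randomized method there is $A\in\mathcal S_\theta$ with $x^0\notin\Gamma\ne\emptyset$ such that, with probability at least $1-\varepsilon$, every $g\in Az^N$ satisfies*
$$\|g\|\ge\frac{\operatorname{dist}(x^0,\Gamma)}{64\,\|r\|_\alpha}.$$
*If $\theta=\pi/n$, then $A$ can be chosen $n$-cyclically monotone.*

*Proof.* By translation, assume $x^0=0$. Extend the parameters to an infinite sequence with $M\le2\|r\|_\alpha^\alpha$, and let the method query $z^N$ at all later steps. Apply Lemma 3.3(ii), noting that $(2M)^\beta\le16\|r\|_\alpha$. $\square$

We can now answer question (2).

**Theorem 3.5.** *Let $\theta\in[0,\pi/2]$ and let $\{r_k\}$ be any sequence of positive numbers.*

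(i) *If* (C$_\theta$) *holds, then for every strongly monotone Lipschitz map $F$ there is a deterministic method whose outputs converge strongly to the solution $p_*$ of* (1.1)*, for every $A\in\mathcal S_\theta$ with $\Gamma\ne\emptyset$.*

(ii) *If* (C$_\theta$) *fails and $H$ is separable and infinite-dimensional, then for every randomized method and every $\varepsilon>0$ there is $A\in\mathcal S_\theta$ with $\Gamma\ne\emptyset$ for which the outputs converge weakly to a zero with probability at most $\varepsilon$. If $\theta=\pi/n$, then $A$ can be chosen $n$-cyclically monotone.*

*Proof.* (i) Fix $\mu\in(0,2\eta/L^2)$. Then $I-\mu F$ is a contraction, say with constant $\tau<1$. Split the sequence into consecutive finite blocks, the $j$-th of which has $\|\cdot\|_\alpha\ge Kj^2$. Starting from any $p^1$, put $w^j=(I-\mu F)p^j$ and use block $j$ as follows.

If the block contains a parameter $c_j\ge j$, set $p^{j+1}=J^A_{c_j}w^j$. Otherwise put $c_j=j$ and $B=A+(I-w^j)/j$. Apply Theorem 3.2 to $B$, started at $w^j$, by means of Lemma 2.1(iii), and let $p^{j+1}$ be the point returned. In both cases, Lemma 2.1 gives

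$$\|p^{j+1}-J^A_{c_j}w^j\|\le\frac1j\|w^j-J^A_{c_j}w^j\|\le\frac1j\|w^j-p_*\|.$$

Put $w_*=(I-\mu F)p_*$. By (1.1), $P_\Gamma w_*=p_*$. Hence

$$\|p^{j+1}-p_*\|\le\Big(1+\frac1j\Big)\tau\|p^j-p_*\|+\|J^A_{c_j}w_*-P_\Gamma w_*\|+\frac1j\|w_*-p_*\|.$$

The last two terms tend to zero, so $p^j\to p_*$. The method outputs the most recent $p^j$.

(ii) Apply Lemma 3.3 with $\varepsilon/2$. Within the event of that lemma, the events that the common outputs converge weakly to a point of $\Gamma^{(i)}$ are pairwise disjoint. One of them has probability at most $\varepsilon/2$, and the corresponding $A^{(i)}$ is the required operator. $\square$

**Remark 3.6.** (1) For maximal monotone operators that are $n$-cyclically monotone, Theorems 3.2, 3.4 and 3.5 hold with $\alpha=n/(2n-2)$.

(2) The method of Theorem 3.2 forms only linear combinations of earlier points, with coefficients depending on $\theta$ and $r_1,\dots,r_N$. For $0<\theta<\pi/2$, these coefficients come from the scalar problem on $\Omega$, and (3.1) uses all earlier points of its block. We make no claim about the size of $K(\theta)$ or about practical efficiency.

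## 4. An illustrative example

Let $H$ be separable and infinite-dimensional. Call a sequence *admissible* for a class if some method solves (1.1) for every operator of the class that has a zero. Theorem 3.5 gives Table 1.

| Maximal monotone operators | Admissible exactly when | $r_k=k^{-p}$ |
|---|---|---|
| all | $\sum r_k=\infty$ | $p\le1$ |
| 3-cyclically monotone | $\sum r_k^{3/4}=\infty$ | $p\le4/3$ |
| 4-cyclically monotone | $\sum r_k^{2/3}=\infty$ | $p\le3/2$ |
| subdifferentials | $\sum r_k^{1/2}=\infty$ | $p\le2$ |

Table 1. Admissible sequences

For instance, let $f_1,f_2$ be proper lower semicontinuous convex functions on Hilbert spaces $H_1,H_2$. Let $\Lambda:H_1\to H_2$ be linear with $\|\Lambda\|\le\sqrt3$. By Lemma 2.3(iv), the saddle operator

$$A(y_1,y_2)=\big(\partial f_1(y_1)+y_1+\Lambda^*y_2,\ \ \partial f_2(y_2)+y_2-\Lambda y_1\big)$$

is 3-cyclically monotone. Its zero can be found with the summable parameters $r_k=(k\log(k+1))^{-4/3}$, supplied in any prescribed order. The sequence $r_k=(k\log^2(k+1))^{-4/3}$ is not admissible for the 3-cyclically monotone class.

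The bound (1.3) cannot be reached by keeping only a well-ordered part of the sequence. Let $N=2^m-1$, and let $r_k^\alpha$ be the largest power of $2$ dividing $k$. Then $\sum r_k^\alpha=m2^{m-1}$, while the sum over any monotone subsequence is at most $3\cdot2^{m-1}$. By Theorems 3.2 and 3.4, using such a subsequence alone loses a factor of order at least $m^\beta$.

## 5. Conclusion

For operators of angle $\theta$, the parameters of successive exact resolvents add like the terms of $\sum r_k^\alpha$, where $\alpha=\pi/(2\pi-2\theta)$, whatever their sizes and their order. In separable infinite-dimensional spaces this sum determines the best residual up to a factor depending on $\theta$, and its divergence is necessary and sufficient for a convergent method to exist. In particular, when the sum converges, the auxiliary resolvent $J_c^A$ in (1.2) cannot be removed by any redesign of the iteration. Our methods know the parameters in advance. We do not know whether the same bounds hold for $0<\theta<\pi/2$ when each $r_k$ is revealed only at step $k$.
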